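# Random Recall and Convention in Games Without Ties

Claude

*Autonomous unpublished manuscript*

> Nor is the rule concerning the stability of possession the less deriv'd from human conventions, that it arises gradually, and acquires force by a slow progression, and by our repeated experience of the inconveniences of transgressing it.
>
> David Hume, *A Treatise of Human Nature*, p. 490.

## Introduction

If conventions grow out of repeated experience, they must be able to grow among people who forget most of that experience. Vanderschraaf (1994) models such people as *random recall Dirichlet deliberators* (RRC-Dirichlet deliberators). At every round they observe a public signal, and each plays a best reply to a random number of the most recent rounds with that signal. His main result, Proposition 3.3, concerns 2×2 games with two Nash equilibrium conventions. If recall varies between $\beta_\Gamma$ and $2\beta_\Gamma$ rounds, for a certain threshold $\beta_\Gamma$, then play converges almost surely to a convention. I know of no convergence theorem for this dynamics in larger games.

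Much more is known about other kinds of memory. Young (1993) proves that players who respond to small enough random samples of recent play reach a strict equilibrium in every *weakly acyclic* game. Hurkens (1995), whose players may hold any belief supported on recent play, proves convergence to *minimal curb sets*, and Young (1998, ch. 7) does the same for sampling in generic games. Other theorems rely on inertia (Young 2004; Marden, Arslan and Shamma 2009). Each of these models lets a player disregard what has just happened, so that she can be held still while others move. An RRC-Dirichlet deliberator must count the latest rounds, and so must her opponents. Vanderschraaf identifies this overlap of memories as the obstacle to matching Young's theorem. Indeed, when recall has a fixed length, players can fail even in pure coordination games (Sela and Herreiner 1999).

This paper removes the obstacle for finite games with any number of players and strategies, provided that they are *without ties*: no player is indifferent between two of her strategies against a pure combination of the others' strategies. Let recall vary over all lengths from $m$ to $M$. I show that there is a constant $C$, depending only on the game and the weight of the priors, for which the following hold whenever $M\ge Cm$.

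1. Suppose that the game is weakly acyclic, and that $m$ rounds at a strict equilibrium outweigh the priors. Then deliberation converges almost surely to a strict correlated equilibrium. The limit is a convention if all the strict Nash equilibria are conventions. Weak acyclicity can be replaced by a weaker condition which, once priors are forgotten, is also necessary for convergence from all histories under all tie-breaking rules (Proposition 3.2).
2. If payoffs are generic and priors are forgotten, then the profiles played infinitely often at each signal almost surely form a minimal curb set (Proposition 3.3).

The linear dependence of $M$ on $m$ is the best possible. No single ratio $M/m$ serves even for all weakly acyclic 2×3 games without ties, and if ties are allowed then no $M$ need suffice (Proposition 3.5). In Vanderschraaf's 2×2 games, on the other hand, his bound $2\beta_\Gamma$ can be lowered to $\beta_\Gamma+1$ (Proposition 3.4).

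The model is set out in §1. The main work is in §2, which shows that deliberators in any game without ties can come to repeat one profile for a long time. The convergence results follow in §3.

## §1. Convention and Random Recall

A game $\Gamma$ has players $k=1,\dots,n$, finite strategy sets $S_k$ with at least two elements each, and payoff functions $u_k$ on the set $S=S_1\times\cdots\times S_n$ of *profiles*. A *product set* is a nonempty set $Q=Q_1\times\cdots\times Q_n\subseteq S$. I write $\mathbb R^Q$ for the vectors in $\mathbb R^S$ that vanish off $Q$, and $e_a$ for the unit vector of the profile $a$. The *count vector* of a stretch of play records how often each profile occurs in it. For $s,s'\in S_k$ and any $w\in\mathbb R^S$, possibly with negative entries, put

$$U_k(s,w)=\sum_{a\in S}w(a)\,u_k(s,a_{-k}),\qquad \Delta_k(s,s',w)=U_k(s,w)-U_k(s',w).$$

A *best reply* to $w$ is a maximizer of $U_k(\cdot,w)$. Note that $U_k(\cdot,w)$ depends only on the marginal of $w$ on the opponents' strategies.

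**Definition 1.1.** $\Gamma$ is *without ties* if $u_k(s,a_{-k})\ne u_k(s',a_{-k})$ for all $k$, all $a$ and all $s\neq s'$. It is *weakly acyclic* if from every profile some sequence of unilateral changes to best replies leads to a strict Nash equilibrium. A product set $Q$ is *closed* if each $Q_k$ contains every strategy that is $k$'s unique best reply to some probability vector in $\mathbb R^Q$. It is a *curb set* if each $Q_k$ contains all of $k$'s best replies to such vectors.[1] □

[1] Curb sets are due to Basu and Weibull (1991). Here beliefs may correlate the opponents' strategies, as Dirichlet beliefs do. With two players this makes no difference.

At each round a state of the world is drawn independently from a fixed distribution with full support on a finite set $\Omega$. The players learn which cell $H$ of a common partition $\mathcal H$ contains it. The rounds at which $H$ occurs form the *$H$-subsequence*, which is almost surely infinite.

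**Definition 1.2.** A profile is a *coordination equilibrium* if any unilateral deviation leaves every player strictly worse off. A function $f:\Omega\to S$ that is constant on the cells of $\mathcal H$ is a *convention* if all of its values are coordination equilibria. Deliberation *converges to* $f$ if, from some round on, $f(\omega)$ is played whenever the state is $\omega$. □

This is Vanderschraaf's notion of convention, written cell by cell. If the values of $f$ are merely strict Nash equilibria, then $f$ is a strict correlated equilibrium.

**Definition 1.3.** Let $1\le m\le M$. The players are *RRC-Dirichlet deliberators with recall range* $[m,M]$ if the following hold in each $H$-subsequence, after an arbitrary initial history of at least $M$ rounds.

(1) At every round, player $k$ recalls the last $\eta_k$ rounds of the subsequence, where $m\le\eta_k\le M$. These rounds are her *window*. If their count vector is $w$, she plays a best reply to $\gamma_k+w$, where $\gamma_k\in\mathbb R^S$ is a fixed nonnegative vector of *prior weights*.

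(2) Player $k$ has a *tie-breaking rule* $\phi_k$ that selects one such best reply $\phi_k(w)$. It depends only on the counts of her opponents' strategy combinations.

(3) There is a $p>0$ such that at every round, conditional on the past and for every $(\eta_1,\dots,\eta_n)\in\{m,\dots,M\}^n$, the probability that these lengths occur and all players follow their rules $\phi_k$ is at least $p$.[2] □

[2] Recall is counted within the subsequence, as in Vanderschraaf's Lemma 3.1, and (3) spells out the positivity used in his proofs. It holds if the lengths are drawn independently from fixed distributions with full support, and ties are broken by a fixed order or uniformly at random.

Priors are *forgotten* if all $\gamma_k=0$. Any early period in which they are being forgotten may be counted as part of the initial history. Let $g$ bound the total weight of every $\gamma_k$. Let $\beta$ be the least positive integer such that, for every strict equilibrium $a$, every $k$ and every $\eta\ge\beta$, the unique best reply to $\gamma_k+\eta e_a$ is $a_k$. This number plays the role of Vanderschraaf's $\beta_\Gamma$. It equals 1 when priors are forgotten.

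From now on I work within one $H$-subsequence, and a *history* is any list of at least $M$ profiles. A *continuation* of a history is a sequence of further rounds obtained by choosing recall lengths in $[m,M]$ and applying the rules $\phi_k$. In constructing a continuation we may choose these lengths as we please. The possible continuations depend only on the last $M$ profiles, which I call the *memory state*. The following standard argument is also used by Young (1993) and Vanderschraaf (1994).

**Lemma 1.1.** Let $\mathcal R$ be a set of memory states that play cannot leave. Suppose that from each state in $\mathcal R$ some continuation reaches a given set $\mathcal E$ of states. Then play that enters $\mathcal R$ almost surely visits $\mathcal E$ infinitely often.

PROOF. There are finitely many states, so the continuations can be chosen with lengths at most some $T\geq 1$. At any time after entering $\mathcal R$, the conditional probability of avoiding $\mathcal E$ at that time and for $rT$ further rounds is at most $(1-p^T)^r$, which tends to 0. □

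## §2. The Emergence of Long Runs

A *run of length $\ell$* consists of $\ell$ consecutive plays of one profile. The aim of this section is to produce a run of length $Lm$, for any given $L$, using windows no longer than a constant times $m$. I first produce runs of any fixed length, and then show that a sufficiently long run can be doubled.

Throughout the section $\Gamma$ is without ties. A *constant* may depend on $\Gamma$ and $g$, but not on $m$, $M$, the history or the tie-breaking rules. Rescale the payoffs to lie in $[0,1]$, which does not affect deliberation, and write $\|w\|=\sum_a|w(a)|$. There is then a $\delta\in(0,1]$ such that, for $s\ne s'$,

$$|\Delta_k(s,s',w)|\le\|w\|,\qquad |\Delta_k(s,s',e_a)|\ge\delta. \tag{2.1}$$

Both constructions lay down a stretch of play in order to begin a window there later. The difficulty is that at least $m$ rounds must pass first, and we cannot foresee what they will add to the window. The following guessing game deals with this.

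Fix finite sets $\mathcal B$ of *labels*, $\mathcal C$ of *colors* and $X$ of *points*, a map $\chi:X\times X\to\mathcal B$, and an integer $D\ge1$. At each stage $j=1,2,\dots$ an adversary, who knows all earlier moves, names a point $\xi_j$ and a color. We then name a label. A *chain* is a sequence of stages $j_1<\dots<j_r$ with the same color and the same label $B$, such that

$$j_{h+1}-j_h\ge D\quad\text{and}\quad\chi(\xi_{j_h},\xi_{j_{h+1}})=B\qquad(1\le h<r).$$

The *rank* of a stage is the length of a longest chain ending there. The $h$th stage of such a longest chain has rank exactly $h$.

**Lemma 2.1.** Given $|\mathcal B|$, $|\mathcal C|$ and positive integers $K,A,d$, there is an integer $\kappa$ with the following property. For every $D$, every $X$ with $|X|\le(A\kappa D)^d$ and every $\chi$, we can force one of the first $\kappa D$ stages to have rank $K$.[3]

[3] The proof combines the pigeonhole argument of Seidenberg (1959) for the Erdős–Szekeres theorem with the halving method of online learning (see Littlestone 1988).

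PROOF. Let $v_j(B)$ be the rank that stage $j$ would have if we named $B$. If some $v_j(B)$ reaches $K$, we name that label and are done. Until then, sort the stages into classes according to their color and their vector $v_j$. There are at most $|\mathcal C|K^{|\mathcal B|}$ classes.

For each class keep a list of points, initially all of $X$. At stage $j$, name a label $B$ for which as many points $\xi$ as possible on the list of its class satisfy $\chi(\xi_j,\xi)=B$, and strike those points off. This removes at least the fraction $1/|\mathcal B|$ of the list.

Suppose that a class contains $J$ stages, the last of which is $j$. The point $\xi_j$ was not struck off this list at any stage $i\le j-D$. For otherwise, with $B$ the label named at $i$, we would have $v_j(B)\ge v_i(B)+1$, although $v_j=v_i$. So if $J>D$, the list is nonempty after $J-D$ stages of the class, and $1\le|X|e^{-(J-D)/|\mathcal B|}$. In every case $J\le D+|\mathcal B|\ln|X|$.

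Hence, if none of the first $\kappa D$ stages has rank $K$,

$$\kappa D\le|\mathcal C|K^{|\mathcal B|}\big(D+|\mathcal B|\,d\ln(A\kappa D)\big)\le D\,|\mathcal C|K^{|\mathcal B|}\big(1+|\mathcal B|\,d\,(1+\ln(A\kappa))\big).$$

This is false for large $\kappa$, independently of $D$. □

**Lemma 2.2.** For each $\ell\geq1$ there is a constant $C_1(\ell)$ such that, if $M\ge C_1(\ell)m$, every history has a continuation ending in a run of length $\ell$.

PROOF. Take $\mathcal B=S$, a single color, $K=\ell+1$, $A=2\ell$, $d=|S|$ and $D=m$. Let $\kappa$ be given by Lemma 2.1, and put $C_1(\ell)=\kappa\ell$. Divide the coming rounds into $\kappa m$ stages of $\ell$ rounds each. Let $\xi_j$ be the count vector of stages $1,\dots,j-1$. It lies in $X=\{0,\dots,\kappa m\ell\}^S$, which has the required size. Put $\chi(\xi,\xi')=(\phi_k(\xi'-\xi))_k$ where this is defined, and define $\chi$ arbitrarily elsewhere. Name labels as in Lemma 2.1.

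I claim that a stage with label $a$ and rank $r$ can be made to begin with $r-1$ plays of $a$. Its remaining rounds are played with recall $m$. There is nothing to prove if $r=1$. Otherwise let $j$ be the stage, and let $i$ precede it in a longest chain. By induction, stage $i$ began with $r-2$ plays of $a$. Give every player the recall length $(j-i)\ell$, which lies in $[m,M]$. At the first round of stage $j$ the window has count vector $\xi_j-\xi_i$, so $a$ is played. On each of the next $r-2$ rounds, the window has lost one play of $a$ at its beginning and gained one at its end. Its count vector is unchanged, so $a$ is played again.

This proves the claim, and a stage of rank $\ell+1$ is the desired run. □

To double a run, I first study an idealized problem. Time is continuous, play can be restarted from the origin at will, and a window may begin wherever an earlier attempt ended. For a product set $B$, call $s\in B_k$ player $k$'s *$B$-reply* to $w$ if $\Delta_k(s,s',w)>0$ for all other $s'\in B_k$. This condition on $w$ is open, and is unaffected by positive scaling. Every player has a $B$-reply to each $e_a$.

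**Definition 2.1.** A *segment* with direction $a\in S$ and length $\tau\ge0$ is a line segment $[z,z+\tau e_a]$ in $\mathbb R^S$. Given $B$, a point $z'$ *supports* this segment for player $k$ if $a_k$ is her $B$-reply to $y-z'$ for every $y$ in the segment. A *path* is a finite sequence of segments joined end to start, beginning at 0. For $b\in S$, a *$(B,b)$-plan* is a finite list of paths such that

(1) the first segment of each path has direction $b$ and length at most 1, and

(2) every other segment is supported, for each player, by the endpoint of some earlier path in the list. □

**Lemma 2.3.** For every $B$, $b$ and $T$, there is a $(B,b)$-plan whose last path ends with a segment of length at least $T$.

PROOF. Let $Z$ be the set of endpoints of paths occurring in $(B,b)$-plans. It contains $0$ and $e_b$. By concatenating plans and appending one extended path, we obtain the following rule.

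(∗) If a segment starts in $Z$ and is supported for each player by a point of $Z$, then it is the final segment of some plan, and its endpoint is in $Z$.

*Step 1: $Z$ contains a ball.* For $z\in Z$, let $F_k(z)$ be the set of $k$'s $B$-replies to the vectors $z-z'$ with $z'\in Z$. Put $F(z)=\prod_kF_k(z)$. The set $F(e_b)$ is nonempty. Choose $z$ with $|F(z)|$ greatest, and write $Q=F(z)$.

For each $k$ and $s\in Q_k$, fix a point $z'\in Z$ witnessing that $s\in F_k(z)$. There is an $r_0>0$ such that each such $s$ remains the $B$-reply to $y-z'$ whenever $\|y-z\|\le r_0$. Applying (∗) one coordinate at a time gives $z+w\in Z$ for all nonnegative $w\in\mathbb R^Q$ with $\|w\|\le r_0$. So $Z$ contains a ball of the affine space $z+\mathbb R^Q$, whose center $c$ satisfies $F(c)\supseteq Q$. By maximality, $F(c)=Q$.

For a product set $P$, let $\Phi(P)$ be the product of the sets of $B$-replies to vectors in $\mathbb R^P$. It is nonempty and increases with $P$. For $v\in\mathbb R^Q$ and small $\varepsilon>0$ we have $c-\varepsilon v\in Z$, so $\Phi(Q)\subseteq F(c)=Q$. Choose a minimal product set $P\subseteq Q$ with $\Phi(P)\subseteq P$. Since $\Phi(\Phi(P))\subseteq\Phi(P)$, minimality gives

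$$\Phi(P)=P.$$

Let $|\cdot|$ denote the Euclidean norm, and let $O$ be the closed unit ball of $\mathbb R^P$. For some $r>0$ we have $c+rO\subseteq Z$. Fix $a\in P$.

*Step 2: For every $w\in O$, there are $a'\in P$ and $w^1,\dots,w^n\in O$ such that $w(a')=w(a)$ and each $a'_k$ is $k$'s $B$-reply to $w-w^k$.*

Regard $w$ as a function on $P$. Let $\bar w^k$ result from averaging it over the $k$th coordinate. Averaging preserves the marginal on the opponents' strategies, so $U_k(\cdot,w-\bar w^k)=0$.

Suppose that $\bar w^k\ne w$. Averaging is an orthogonal projection, so $|\bar w^k|<|w|\le1$. Since $P\subseteq\Phi(P)$, the strategy $a_k$ is the $B$-reply to some $v\in\mathbb R^P$. Take $a'_k=a_k$ and $w^k=\bar w^k-\varepsilon v$, with $\varepsilon>0$ so small that $w^k\in O$.

Suppose instead that $\bar w^k=w$. By (2.1), none of the functionals $\Delta_k(s,s',\cdot)$ with $s\ne s'$ vanishes identically on $\mathbb R^P$. So we can choose $w^k\in O$ such that none of them vanishes at $w-w^k$. Let $a'_k$ be the $B$-reply to $w-w^k$. It lies in $P_k$ because $\Phi(P)\subseteq P$.

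The profile $a'$ differs from $a$ only in coordinates on which $w$ does not depend. Hence $w(a')=w(a)$.

*Step 3: The ball can be moved.* Fix $\alpha\in(0,\frac12)$. By Step 2, $O$ is covered by open subsets of $\mathbb R^P$, each having its own $a'\in P$ and $w^1,\dots,w^n\in O$, such that for every $y$ in the subset,

$$|y(a)-y(a')|<\alpha\quad\text{and each }a'_k\text{ is the }B\text{-reply to }y-w^k.$$

By compactness, there is an $\varepsilon\in(0,\alpha)$ such that the closed ball of radius $2\varepsilon$ about any point of $O$ lies in one of these subsets. Define $\rho\in(0,1)$ by $\rho^2=1-2\alpha\varepsilon-2\varepsilon^2$.

Given $w\in\rho O$, take such a subset with its $a'$ and $w^k$, and put $w'=w+\varepsilon(e_a-e_{a'})$. Then[4]

$$|w'|^2\le|w|^2+2\varepsilon\big(w(a)-w(a')\big)+2\varepsilon^2\le1.$$

The segment from $w'$ to $w+\varepsilon e_a$ has direction $a'$ and stays within $2\varepsilon$ of $w$. So it starts in $O$ and is supported by the points $w^k\in O$. Support is preserved by the map $y\mapsto c+ry$, and (∗) gives

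$$c+rO\subseteq Z\quad\Longrightarrow\quad(c+r\varepsilon e_a)+r\rho\,O\subseteq Z.$$

This implication holds for any center and radius, so it can be iterated. The total displacement of the centers tends to

$$\frac{r\varepsilon}{1-\rho}\ge\frac{r\varepsilon}{1-\rho^2}>\frac r{4\alpha}.$$

Since $\alpha$ was arbitrary, $c+\theta e_a\in Z$ for arbitrarily large $\theta$.

[4] This is a squared-distance estimate of the kind used in Blackwell's (1956) approachability theorem, applied here backward in time.

*Step 4.* Take such a $\theta>T/\delta$, and let $a^*$ be the profile of $B$-replies to $e_a$. By (2.1), $a^*_k$ is the $B$-reply to $\theta e_a+\tau e_{a^*}$ for $0\le\tau\le T$. So $c$ supports, for every player, the segment with direction $a^*$ and length $T$ that starts at $c+\theta e_a$. Now apply (∗). □

Actual play cannot be restarted. But along a suitable chain, the rounds between the beginnings of two stages add nearly the same amount to every strategy in some set $B_k$, and much less to all the others. That is close enough to a restart for a plan to be carried out.

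**Lemma 2.4.** There are constants $\ell_0$ and $C_2$ such that, if $\ell\ge\ell_0$ and $M\ge C_2(m+\ell)$, every history ending in a run of length $\ell$ has a continuation ending in a run of length $2\ell$.

PROOF. *The constants.* Put $T=8|S|^2/\delta$. For each of the finitely many pairs $(B,b)$, fix a plan given by Lemma 2.3, together with its supporting points. By prefixing trivial paths, we may suppose that all these plans have the same number $K$ of paths. Choose positive integers $\Lambda$ and $\nu$ such that every path has total length at most $\Lambda$ and at most $\nu$ segments. By compactness, there is a $\mu>0$ such that

$$\Delta_k(a_k,s,y-z')\ge\mu\qquad(s\in B_k,\ s\ne a_k) \tag{2.2}$$

whenever $y$ lies on a segment with direction $a$ for which $z'$ is $k$'s chosen supporting point.

Fix an integer $G\ge4+8\Lambda/\mu$, and put $d=\sum_k|S_k|$ and $A=\lceil4\Lambda/\mu\rceil+1$. The labels are the product sets. The colors are the elements of $S\times(\mathbb Z/G\mathbb Z)^d$. Let $\kappa$ be given by Lemma 2.1, and put $C_2=1+2\kappa\Lambda$. Finally, set

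$$\lambda=\Big\lfloor\frac{\delta\ell}{2|S|^2}\Big\rfloor,\qquad q=\frac{\mu\lambda}4,\qquad D=\Big\lceil\frac m{\Lambda\lambda}\Big\rceil+1.$$

Choose $\ell_0$ so that $\mu\lambda/2>2\nu+g$ whenever $\ell\ge\ell_0$. Then $\lambda\ge1$, so $\lambda\ge\delta\ell/(4|S|^2)$ and $T\lambda\ge2\ell$.

*The schedule.* After the given run, play $m$ rounds with recall $m$. Then play at most $\kappa D$ stages of $\Lambda\lambda$ rounds each. Together with the given run, this takes at most

$$\ell+m+\kappa(m+2\Lambda\lambda)\le C_2(m+\ell)\le M$$

rounds. Thus no window that begins in or after the given run is too long.

*At the start of any stage, some profile can be played $\lambda$ times in succession.* Let $a^0$ be the profile of the given run. The windows that contain its last $h$ rounds and everything since, for $0\le h\le\ell$, have length at least $m$. Their count vectors have the form $w+he_{a^0}$.

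Fix $k$. By (2.1), for each pair $s\ne s'$ at most $2\lambda/\delta+1\le3\lambda/\delta$ values of $h$ satisfy

$$|\Delta_k(s,s',\gamma_k+w+he_{a^0})|\le\lambda.$$

There are at most $|S|^2/2$ unordered pairs, so at most $3\ell/4$ values of $h$ are affected. Choose any other value. Player $k$'s best reply then leads each rival by more than $\lambda$. If she keeps the beginning of her window fixed, it remains her unique best reply for $\lambda$ rounds, whatever is played. Doing this for every player proves the assertion. Let $b_j$ be a profile obtained in this way at the start of stage $j$.

*The guessing game.* Let $W_j$ be the count vector of stages $1,\dots,j-1$. Define the point $\xi_j\in\mathbb Z^d$ by

$$\xi_j(k,s)=\lfloor U_k(s,W_j)/q\rfloor.$$

Its entries lie between 0 and $4\kappa D\Lambda/\mu$, so it belongs to a fixed set $X$ with at most $(A\kappa D)^d$ elements. The color of stage $j$ is $(b_j,\ \xi_j\bmod G)$. Put

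$$\chi(\xi,\xi')=\prod_k\operatorname*{arg\,max}_{s\in S_k}\big(\xi'(k,s)-\xi(k,s)\big),$$

and name labels as in Lemma 2.1.

Suppose that $i<j$ belong to a chain with label $B$. For consecutive stages of the chain, the difference of their points has entries divisible by $G$, and player $k$'s entries are greatest exactly on $B_k$. Summing these differences shows that $(\xi_j-\xi_i)(k,\cdot)$ is constant on $B_k$ and smaller by at least $G$ elsewhere. Allowing for rounding, we obtain for every $s^*\in B_k$

$$\Delta_k(s^*,s,W_j-W_i)\ge\begin{cases}-2q=-\mu\lambda/2&\text{if }s\in B_k,\\(G-2)q\ge\mu\lambda/2+2\Lambda\lambda&\text{if }s\notin B_k.\end{cases} \tag{2.3}$$

*Carrying out the plans.* To *execute* a path is to play, for each of its segments in turn, the segment's direction for $\lfloor\tau\lambda\rfloor$ rounds, where $\tau$ is its length. I claim that a stage $j$ with label $B$ and rank $r$ can begin by executing the $r$th path of the $(B,b_j)$-plan. Any remaining rounds of the stage are played with recall $m$.

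The first segment can be executed by the choice of $b_j$. Consider a round belonging to a later segment, with direction $a$. Player $k$'s supporting point $z'$ is the endpoint of the $h$th path, for some $h<r$. Let $i$ be the $h$th stage of a longest chain ending at $j$. It has label $B$ and rank $h$, and $b_i=b_j$. By induction, the $h$th path was executed there.

Let $k$'s window begin just after that execution. The window contains at least $D-1$ whole stages, and hence at least $m$ rounds. Its count vector is

$$w=(W_j-W_i)+\lambda(y-z')+\zeta,$$

where $y$ lies on the current segment and the rounding error satisfies $\|\zeta\|\le2\nu$. For a rival $s\in B_k$, combine (2.2) with the first line of (2.3). For $s\notin B_k$, combine the second line with $\|y-z'\|\le2\Lambda$. In both cases

$$\Delta_k(a_k,s,\gamma_k+w)\ge\mu\lambda/2-2\nu-g>0.$$

So every player plays her part of $a$, which proves the claim.

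Some stage has rank $K$. There the last path of a plan is executed, and its final segment gives a run of length at least $\lfloor T\lambda\rfloor\ge2\ell$. □

**Proposition 2.5.** For each positive integer $L$ there is a constant $C_3(L)$ such that, if $M\ge C_3(L)m$, every history has a continuation ending in a run of length $Lm$.

PROOF. Take $C_3(L)=\max\{C_1(\ell_0),\,C_2(1+L)\}$. Lemma 2.2 gives a run of length $\ell_0$. As long as the length $\ell$ obtained is less than $Lm$, we have $M\ge C_2(m+\ell)$, and Lemma 2.4 doubles it. □

## §3. Convergence to Convention

A long run gives each player a best reply with a large lead, which she can keep while new experience accumulates in shorter windows. The strategies available to the players can then be enlarged until they form a closed set. Enlarging a set of best replies in this way is also the idea behind the curb set theorems of Hurkens (1995) and Young (1998).

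**Lemma 3.1.** Let $\Gamma$ be without ties. There is a constant $C$ such that, if $M\ge Cm$, then for every history there is a closed set $Q$ with the following property: for each $a\in Q$, some continuation ends with $m$ new plays of $a$.

PROOF. Fix $b\in S$ and take $B=S$, so that $B$-replies are unique best replies. Call a path *self-supporting* if its first segment is $[0,e_b]$, and each later segment has positive length and is supported, for each player, by the starting point of an earlier segment. For such a path with endpoint $z$, let $F_k$ be the set of $k$'s unique best replies to the vectors $z-z'$, where $z'$ ranges over the starting points of its segments. The product $F=\prod_kF_k$ is nonempty for the one-segment path. Choose a self-supporting path with $|F|$ greatest, and call this product $Q(b)$.

Let $w$ be a probability vector in $\mathbb R^{Q(b)}$. Extend the path by segments with directions $a$ and lengths $\varepsilon w(a)$, for those $a$ with $w(a)>0$. For small $\varepsilon>0$, the new path is self-supporting and its set $F$ contains $Q(b)$, by continuity. By maximality its set $F$ equals $Q(b)$. But the old endpoint is now the starting point of a segment, so any unique best reply of $k$ to $\varepsilon w$ belongs to $F_k$. Hence $Q(b)$ is closed. Taking $w=e_a$ also gives, for each $a\in Q(b)$, a self-supporting path that ends with an added segment of direction $a$.

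Fix one such path for each $b$ and each $a\in Q(b)$. Choose $\Lambda$, $\nu$ and $\mu$ for this finite family as in Lemma 2.4. Choose an integer $L$ such that $\mu L>\nu+g$, and $\tau L\ge1$ for every segment length $\tau$. Put $C=\max\{C_3(L),\Lambda L\}$ and $\lambda=Lm$.

By Proposition 2.5, the given history can be continued to end in a run of length $\lambda$, of some profile $b$. Put $Q=Q(b)$, and let $a\in Q$. Treat the run as the first segment of the corresponding path, and execute the remaining segments at scale $\lambda$. To do so, let each player begin her window at the first round of the segment whose starting point $z'$ supports the current one. This window contains a whole segment, so its length lies between $m$ and $\Lambda\lambda\le M$. Its count vector is within $\nu$, in the norm $\|\cdot\|$, of $\lambda(y-z')$ for some $y$ on the current segment. So the prescribed strategy leads every rival by at least $\mu\lambda-\nu-g>0$. The last segment supplies at least $m$ plays of $a$. □

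**Proposition 3.2.** Let $\Gamma$ be a finite $n$-player game without ties. Let $C$ be the constant of Lemma 3.1, which depends only on $\Gamma$ and $g$.

(i) Suppose that every closed set contains a strict Nash equilibrium, as is the case if $\Gamma$ is weakly acyclic. If $m\ge\beta$ and $M\ge Cm$, then from any initial history RRC-Dirichlet deliberation converges almost surely to a strict correlated equilibrium. If every strict Nash equilibrium of $\Gamma$ is a coordination equilibrium, then the limit is a convention.

(ii) Suppose that some closed set contains no strict Nash equilibrium, and that priors are forgotten. Then for every recall range, there are tie-breaking rules and an initial history for which deliberation almost surely fails to converge.

PROOF. (i) In a game without ties, best replies to profiles are unique, so a sequence of best replies that starts in a closed set stays in it. Weak acyclicity therefore implies the hypothesis.

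Fix a cell $H$. By Lemma 3.1, every history of the $H$-subsequence has a continuation ending with $m$ plays of some strict equilibrium $a$. Since $m\ge\beta$, recall length $m$ then produces $a$ again, and this can be repeated until the last $M$ rounds are all $a$. From then on, $a_k$ is $k$'s unique best reply for every permitted window, so only $a$ is played. By Lemma 1.1, play almost surely reaches such a memory state.

There are finitely many cells. So almost surely deliberation converges to a function $f$ that is constant on cells and whose values are strict Nash equilibria. Both conclusions follow.

(ii) Let $Q$ be such a closed set. By (2.1), the probability vectors in $\mathbb R^Q$ to which $k$ has a unique best reply are dense among all probability vectors in $\mathbb R^Q$. Taking limits shows that every such vector has a best reply in $Q_k$. Let each player always break ties by a fixed order that ranks $Q_k$ first, and let the initial history lie in $Q$. Then play never leaves $Q$. If it became constant in some cell, the repeated profile would be a Nash equilibrium in $Q$. It would be strict because there are no ties, a contradiction. □

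Part (i) covers, for example, every ordinal potential game without ties, since in such a game every sequence of improvements terminates (Monderer and Shapley 1996). It also covers games that are not weakly acyclic.[5] For generic games, Lemma 3.1 describes the long run whether or not there is a strict equilibrium.

[5] Start with Matching Pennies, with payoffs $\pm3$. Give each player a third strategy that earns 1 against either original strategy, and let her three strategies earn 0, 1 and 4 against the opponent's third. Best replies to profiles never leave the original game. But the third strategy is the unique best reply to an even mixture, so every closed set contains the coordination equilibrium in which both players use it.

**Proposition 3.3.** Fix the strategy sets. For all payoffs outside a closed set of Lebesgue measure zero, the following holds. If priors are forgotten and $M\ge Cm$, with $C$ as in Lemma 3.1, then almost surely the profiles played infinitely often in each $H$-subsequence form a minimal curb set.

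PROOF. For a product set $Q$ and $s\in S_k$, put

$$V(k,s,Q)=\max_w\ \min_{s'\ne s}\Delta_k(s,s',w),$$

where $w$ ranges over the probability vectors in $\mathbb R^Q$. This is continuous in the payoffs. Adding a number to all the payoffs $u_k(s,\cdot)$ adds the same number to it. So its zero set is closed and, by Fubini's theorem, null. Exclude these finitely many zero sets, and the games with ties.

In any remaining game, a best reply $s$ to a probability vector in $\mathbb R^Q$ has $V(k,s,Q)\ge0$, and hence $V(k,s,Q)>0$. It is therefore the unique best reply to some such vector. Thus the closed sets are exactly the curb sets.

Given any history, choose a minimal curb set $P$ inside the set $Q$ of Lemma 3.1. Some continuation ends with $m$ plays in $P$. Recall length $m$ then keeps play in $P$ until the last $M$ rounds all lie in $P$, after which play cannot leave $P$. By Lemma 1.1, play is almost surely trapped in this way in some minimal curb set $P$.

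Now apply Lemma 3.1 to any history whose last $M$ rounds lie in $P$. Every profile of the resulting curb set $Q$ can still be played, so $Q\subseteq P$, and minimality gives $Q=P$. By Lemma 1.1 again, every profile in $P$ is almost surely played infinitely often. □

It remains to ask how wide the recall range must be. In the games that Vanderschraaf considers, two adjacent lengths are enough. Since $2m\ge m+1$, the next result contains his.

**Proposition 3.4.** Let $\Gamma$ be a 2×2 game with two strict Nash equilibria. If $m\ge\beta$ and $M\ge m+1$, then RRC-Dirichlet deliberation converges almost surely to a strict correlated equilibrium. The limit is a convention if both equilibria are coordination equilibria.

PROOF. Name the strategies so that the equilibria are $(0,0)$ and $(1,1)$. For a fixed recall length $\eta$, the advantage of strategy 1 increases strictly with the number of the opponent's 1's in the window. So $\phi_k$ selects 1 exactly when this number reaches some threshold. Since $\eta\ge\beta$, the threshold lies in $\{1,\dots,\eta\}$.

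Suppose that a round of a continuation yields $(1,1)$. If both players keep their recall lengths, the numbers of 1's in their windows cannot fall, and they go on playing $(1,1)$. The same holds for $(0,0)$. As in Proposition 3.2, it therefore suffices to show that every history has a continuation containing one coordinated round.

Suppose that some history has none, and take any infinite continuation of it. Let $y_t$ be Player 2's move at round $t$. Every permitted recall length must give Player 1 the move $1-y_t$. Put $Y_t=y_{t-m}+\dots+y_{t-1}$, and let $\theta$ be Player 1's threshold for length $m$. Then

$$y_t=1\iff Y_t<\theta.$$

So $Y_t$ changes by at most 1 at each round, cannot fall while below $\theta$, and cannot rise otherwise. It cannot stay below $\theta$ forever, since it would reach $m$. It cannot stay at or above $\theta$ forever, since it would reach 0. Hence $y_t$ is not eventually constant, and $Y_t$ eventually enters $\{\theta-1,\theta\}$ and stays there.

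From then on $Y_t+y_t=\theta$. But this sum is the number of 1's that Player 1 sees at round $t+1$ with recall length $m+1$. So her move is eventually constant, and therefore $y_t$ is too, a contradiction. □

One additional strategy changes matters. Consider the game $\Gamma_\varepsilon$ of Figure 1, where $0\le\varepsilon<1$.

**Figure 1.** The game $\Gamma_\varepsilon$

| Row \ Column | $A1$ | $A2$ | $A3$ |
|---|---|---|---|
| $A1$ | $(0,\ 0)$ | $(0,\ -\varepsilon)$ | $(0,\ -1-\varepsilon)$ |
| $A2$ | $(\varepsilon,\ 0)$ | $(\varepsilon-1,\ 1-\varepsilon)$ | $(1,\ 2-\varepsilon)$ |

Its only strict equilibrium is $(A2,A3)$. This is the best outcome for both players, and so is a coordination equilibrium. The game is weakly acyclic: Column's $A1$ is a best reply to Row's $A1$, Row's $A2$ is a best reply to that, and Column's $A3$ is the best reply to Row's $A2$. It is without ties when $\varepsilon>0$.

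**Proposition 3.5.** Suppose that priors are forgotten, $m\ge16$ and $\varepsilon M\le m/16$. If the initial history consists of plays of $(A1,A1)$, then RRC-Dirichlet deliberators in $\Gamma_\varepsilon$ never play $(A2,A3)$, however they break ties.

PROOF. If Row's $A2$ has frequency $x$ in Column's window, then Column's three strategies have expected payoffs $0$, $x-\varepsilon$ and $(x-\varepsilon)+(2x-1)$. If Row's window contains no $A3$, and Column's $A2$ has frequency $y$ in it, then Row's strategies have expected payoffs $0$ and $\varepsilon-y$.

Suppose that $A3$ has not been played before round $t$. Put $h=\lfloor\varepsilon M\rfloor+1$, and consider any interval of at most $m$ consecutive rounds before $t$. Once Row has played $A2$ on $h$ occasions in the interval, we have $x\ge h/M>\varepsilon$ for the rest of it, so Column plays $A2$. After $h$ such rounds, we have $y>\varepsilon$ for the rest of the interval, so Row plays $A1$. Hence Row plays $A2$ at most $2h\le2\varepsilon M+2\le m/4$ times in the interval.

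Column's window at round $t$ has some length $\eta\ge m$, and is covered by fewer than $2\eta/m$ such intervals. So $x<\frac12$, and $A3$ is not a best reply at round $t$. The proposition follows by induction. □

Given any $R\ge1$, take $\varepsilon=1/(16R)$. In this fixed game, for every $m\ge16$, convergence can fail when $M\le Rm$ and is assured when $M\ge Cm$. So the linear order of the bound in Proposition 3.2 cannot be improved, and its constant must depend on the payoffs. In particular, the ratio 2 in Vanderschraaf's theorem does not extend to weakly acyclic 2×3 games. The constant $C$ obtained here rests on compactness, and I have not determined its best value.

Proposition 3.2 is the counterpart for random recall of Theorem 1 in Young (1993), which likewise asks that memory exceed sample size by a factor depending on the game. Young's theorem allows ties, and the game $\Gamma_0$ shows that this difference is unavoidable: it is weakly acyclic, yet for $m\ge16$ no value of $M$ ensures convergence. In weakly acyclic games without ties, however, the players need not sample the past in order to reach a strict equilibrium. It is enough that each remembers an unbroken stretch of her latest experience, and that the length of this stretch varies sufficiently.
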